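\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{\it Remark\/}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\LARGE A Phase Transition in the Large Deviations of Kernel Regression on Functional Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
We find the speed and the exponent of the deviation probabilities of the Nadaraya-Watson estimator with an infinite-dimensional covariate. Suppose that the kernel behaves like $(1-u)^p$ at the edge of its support and that the errors have a tail of type $\exp(-cy^q)$. The usual speed, which is the expected number of observations in the smoothing ball, is correct if and only if $p+1/q\le1$. In particular it fails for the quadratic kernel with Gaussian errors. We give logarithmic equivalents below, at and above this threshold, together with moderate deviations and uniform versions. A variational form of the result holds at every point of the support of any Gaussian covariate.}
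\vspace{4mm}\hrule

\section{Introduction}
We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$, where $Y$ is real and $X$ lies in a separable semi-metric space $(\mathcal X,d)$. The model is
\[
Y=r(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0 .
\]
Given a kernel $K$ and a bandwidth $h=h_n\to0$, the functional Nadaraya-Watson estimator \citep{FV} is
\[
\widehat r_n(x)=\frac{\sum_{i=1}^nY_iK(d(X_i,x)/h)}{\sum_{i=1}^nK(d(X_i,x)/h)},
\]
with $0/0=0$. Put $F_x(h)=P(d(X,x)\le h)$ and $N=nF_x(h)$.

For finite-dimensional covariates, the large deviations of $\widehat r_n$ were studied by \citet{Lou}, \citet{Jou} and \citet{MPT}. \citet{Che} stated pointwise and uniform theorems at speed $N$ in the functional case. His rate function does not involve the law of $\varepsilon$, because $Y$ is replaced by $r(X)$ in his computation of the Laplace transform. The rate function that accounts for the errors is due to \citet{LOM}, whose work is the closest to ours. They assume that $K(1)>0$ and that the response has all exponential moments. Moderate deviations were treated by \citet{LZ}.

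These results leave out a common situation. For typical infinite-dimensional covariates, the function $\zeta_0(u)=\lim_{h\to0}F_x(uh)/F_x(h)$ is zero on $[0,1)$, and the kernels used in practice vanish at $1$. For example, \citet{FMV} assume $K(1)>0$ in their theorems but compute with $K(u)=1-u^2$. When $\zeta_0=0$ on $[0,1)$ and $K(1)=0$, the formulas for the limiting log-Laplace transform in \citet{Che} and \citet{LOM} are identically zero. They identify neither the exponent nor the speed.

Our purpose is to determine both. The answer depends on $\theta=p+1/q$, where $p$ is the order of vanishing of the kernel and $q$ is the tail exponent of the errors. For $\theta\le1$ the speed is $N$. For $\theta>1$ it is smaller, even when the errors are Gaussian or bounded. With a Brownian covariate, Gaussian errors and the quadratic kernel, it is $\max(N^{2/3},Nh)$.

The proofs separate small summands from large ones, an idea that goes back to \citet{Nag}. \citet{GRR} treated weighted sums of stretched exponential variables, including kernel weights, and \citet{KLP} treated triangular arrays and truncated variables. That a truncation can force several large summands is also the theme of \citet{KM}. The exponential law that appears below expresses the Gamma variation of small ball probabilities, whose role in functional regression was pointed out by \citet{Mas}.

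\section{Results}
Fix $x\in\mathcal X$, and let $\nu_{x'}$ be a version of the law of $\varepsilon$ given $X=x'$. We write $a_n\asymp b_n$ when $a_n/b_n$ is eventually bounded away from $0$ and $\infty$. Our conditions are the following.
\begin{enumerate}
\item[(C.1)] $K$ is continuous on $[0,1]$, positive on $[0,1)$ and zero on $(1,\infty)$. For some $p\ge0$, $K(u)\sim(1-u)^p$ as $u\uparrow1$.
\item[(C.2)] $F_x$ is positive and locally absolutely continuous on some $(0,h_0)$, and $hF_x'(h)/F_x(h)\sim L(h)$ as $h\to0$ outside a null set. Here $L(h)\to\infty$, and $L$ is regularly varying at $0$ with index $-\gamma\le0$.
\item[(C.3)] $r$ is continuous at $x$, and $x'\mapsto\nu_{x'}$ is weakly continuous at $x$. For every $k$, $\limsup_{x'\to x}\int|y|^k\,\nu_{x'}({\rm d}y)<\infty$.
\item[(C.4)] One of the following holds.
\begin{enumerate}
\item[(i)] For some $q\in(0,\infty)$ and $s=s(x)\in(0,\infty)$, $\log\nu_{x'}((y,\infty))\sim-(y/s)^q$ as $(x',y)\to(x,\infty)$.
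\item[(ii)] The right endpoint $b(x')$ of the support of $\nu_{x'}$ is continuous at $x$, and $0<b(x)<\infty$. We then put $q=\infty$, consider only levels $\lambda<b(x)$, and put $s=s(x)=b(x)-\lambda$.
\end{enumerate}
\end{enumerate}
\begin{remark}\label{rem1}
The constant $1$ in {\rm(C.1)} is a normalization, since $\widehat r_n$ is unchanged when $K$ is multiplied by a constant. Condition {\rm(C.2)} implies $F_x(0)=0$ and $\zeta_0=0$ on $[0,1)$. Let $X$ be centered Gaussian in a separable Banach space, with $\psi=-\log F_0$ regularly varying of index $-\gamma<0$. Then {\rm(C.2)} holds with $L=\gamma\psi$, uniformly on bounded subsets of the Cameron-Martin space; see Section \ref{seccor}.
\end{remark}

Write $L=L(h)$, $\theta=p+1/q$ and $m=\Gamma(p+1)$. Let $T$ be a standard exponential variable, independent of $\varepsilon_x\sim\nu_x$, and set
\begin{equation}\label{I}
I(z)=\sup_{t\ge0}\big\{1-tz-\E\exp\big(tT^p(\varepsilon_x-\lambda)\big)\big\}.
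\end{equation}
For $\theta\ge1$, put $g(u)=\int_u^1t^{-\gamma-1}{\rm d}t$ and
\begin{equation}\label{G}
G(z)=\inf\Big\{\sum_{j=1}^k\big(g(u_j)+y_j^q\big):\ \sum_{j=1}^kK(u_j)y_j\ge z\Big\},\qquad z\ge0 .
\end{equation}
The infimum is over $k\ge1$, $u_j\in(0,1)$ and $y_j>0$. If $q=\infty$, we also require $y_j<1$ and read $y_j^q=0$. Lemma \ref{lemG} shows that
\begin{equation}\label{Gas}
G(z)\sim Az^{1/\theta}\quad(z\to0),\qquad G(z)\sim Bz^{\min(q,1)}\quad(z\to\infty),
\end{equation}
where, with $1/q+1/q'=1$ and $0^0=\infty^0=1$,
\[
A=\theta\Big(\frac{q^{1/q}}{p^p}\Big)^{1/\theta},\qquad
B=\begin{cases}(\max K)^{-q},&q\le1,\\[1mm]
q^{1/q}q'^{\,1/q'}\displaystyle\inf_{0<u<1}g(u)^{1/q'}/K(u),&1<q\le\infty.\end{cases}
\]
We begin with the pointwise result. Let $P_n=P(\widehat r_n(x)-r(x)>\lambda)$, where $\lambda>0$.

\begin{theorem}\label{th1}
Suppose that {\rm(C.1)--(C.4)} hold and that $N\to\infty$.
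\begin{enumerate}
\item[\rm(a)] If $\theta<1$, then $-\log P_n\sim NI(0)$, and $0<I(0)<1$.
\item[\rm(b)] If $\theta=1$, then
\[
-\log P_n\sim\min_{0\le z\le m\lambda}\Big\{NI(z)+L\,G\Big(\frac{zN}{sL}\Big)\Big\}\asymp N .
\]
\item[\rm(c)] If $\theta>1$, then
\[
-\log P_n\sim L\,G\Big(\frac{m\lambda N}{sL^\theta}\Big)=o(N).
\]
In particular,
\[
-\log P_n\sim\begin{cases}
A\,(m\lambda N/s)^{1/\theta}&\text{if }N/L^\theta\to0,\\
B\,m\lambda NL^{1-\theta}/s&\text{if }N/L^\theta\to\infty\text{ and }q\ge1,\\
B\,(m\lambda NL^{-p}/s)^q&\text{if }N/L^\theta\to\infty\text{ and }q<1.
\end{cases}
\]
\end{enumerate}
\end{theorem}

If $-\varepsilon$ also satisfies (C.4), with its own $q$ and $s$, lower deviations are obtained by changing $Y$ into $-Y$. The two-sided exponent is then the smaller of the two one-sided exponents. The same applies to the theorems below.

Next we let the level tend to zero. Put $\Delta=K(d(X,x)/h)$, $\bar r_n=\E(Y\Delta)/\E\Delta$ and $\sigma_p^2=\Gamma(2p+1)\E\varepsilon_x^2$. If $q=\infty$, take $s=b(x)$.

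\begin{theorem}\label{th2}
Suppose that {\rm(C.1)--(C.4)} hold, $0<\lambda_n\to0$ and $N\lambda_n^2\to\infty$. Then $-\log P(\widehat r_n(x)-\bar r_n>\lambda_n)$ is equivalent to $Nm^2\lambda_n^2/(2\sigma_p^2)$ if $\theta\le1$. If $\theta>1$, it is equivalent to
\[
\min_{0\le z\le m\lambda_n}\Big\{\frac{N(m\lambda_n-z)^2}{2\sigma_p^2}+L\,G\Big(\frac{zN}{sL^\theta}\Big)\Big\}.
\]
\end{theorem}

A less explicit result holds without (C.2). For this result put $N=nP(\Delta>0)$, which agrees with the earlier definition when $F_x$ is continuous. Let $w_n$ have the law of $\Delta/\E(\Delta\mid\Delta>0)$ given $\Delta>0$. We replace (C.2) by
\begin{enumerate}
\item[(C.5)] $\limsup_n\E\exp(w_n^\alpha)<\infty$ for some $\alpha>0$.
\end{enumerate}
With the infimum over $k\ge0$ and $t_j,y_j>0$, define
\[
H_n(z)=\inf\Big\{\sum_{j=1}^k\big(1-\log P(w_n\ge t_j)+(y_j/s)^q\big):\ \sum_{j=1}^kt_jy_j\ge z\Big\}.
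\]

\begin{theorem}\label{th3}
Suppose that {\rm(C.1)}, {\rm(C.3)} and {\rm(C.4)(i)} hold, $F_x(0)=0$ and $N\to\infty$.
\begin{enumerate}
\item[\rm(a)] Under {\rm(C.5)}, $-\log P_n\asymp\min\{N,H_n(\lambda N)\}$. If moreover $H_n(\lambda N)=o(N)$, then $-\log P_n\sim H_n(\lambda N)$.
\item[\rm(b)] Condition {\rm(C.5)} holds if $p=0$, or if $\zeta_0(u)>0$ for some $u<1$, or if $\log F_x$ is concave near $0$. In particular it holds at every point of the support of any nonconstant Gaussian vector in a separable Banach space.
\end{enumerate}
\end{theorem}

For the uniform result, let $\mathcal C\subset\mathcal X$ be compact. Let $\mathcal N(\xi)$ be the least number of balls of radius $\xi$, centered in $\mathcal C$, that cover $\mathcal C$. Put $N_*=\inf_{x\in\mathcal C}nF_x(h)$. Let $v_*=N_*$ if $\theta\le1$, and $v_*=L\,G(N_*/L^\theta)$ if $\theta>1$. We assume that
\begin{equation}\label{ent}
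N_*\to\infty,\qquad \log\mathcal N(\eta h/L)=o(v_*)\quad\text{for every }\eta>0 .
\end{equation}
Probabilities involving suprema are outer probabilities if necessary.

\begin{theorem}\label{th4}
Assume {\rm(C.1)} and \eqref{ent}. Suppose that {\rm(C.2)} holds uniformly on $\mathcal C$, and that {\rm(C.3)--(C.4)} hold at each point of $\mathcal C$ with the same $q$. Then
\[
\log P\Big(\sup_{x\in\mathcal C}(\widehat r_n(x)-r(x))>\lambda\Big)\sim\sup_{x\in\mathcal C}\log P\big(\widehat r_n(x)-r(x)>\lambda\big).
\]
If $\theta>1$, both sides are equivalent to $-L\,G\big(m\lambda L^{-\theta}\inf_{x\in\mathcal C}nF_x(h)/s(x)\big)$.
\end{theorem}

\begin{corollary}\label{cor}
Let $X$ be a standard Brownian motion in $C[0,1]$ with the supremum norm. Let $r$ be continuous, let $\varepsilon$ be centered Gaussian with variance $\sigma^2>0$ and independent of $X$, and let $K(u)=(1-u^2)^+$. If $x$ is in the Cameron-Martin space and $N\to\infty$, then
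\[
-\log P(|\widehat r_n(x)-r(x)|>\lambda)\sim\begin{cases}
\frac32(\lambda N/\sigma)^{2/3}&\text{if }Nh^3\to0,\\[1mm]
8\lambda Nh/(\pi\sigma)&\text{if }Nh^3\to\infty.\end{cases}
\]
If $\mathcal C$ is the closed unit ball of that space and $nF_0(h)h^4\to\infty$, then
\[
\lim_{n\to\infty}\frac1{nF_0(h)h}\log P\Big(\sup_{x\in\mathcal C}|\widehat r_n(x)-r(x)|>\lambda\Big)=-\frac{8\lambda}{\pi\sigma\sqrt e}.
\]
\end{corollary}

\begin{remark}
\begin{itemize}
\item[(i)] For $p=0$ and $q>1$, Theorem \ref{th1}(a) gives the rate of \citet{LOM}. Their assumptions exclude all other pairs $(p,q)$.
\item[(ii)] A pair $(u,y)$ in \eqref{G} stands for an observation at distance $uh$ from $x$ whose response exceeds $r(x)+\lambda$ by $sL^{1/q}y$. In Corollary \ref{cor}, the first exponent is attained with one atypical observation. The second is attained with about $Nh^3$ observations at distance $h/\sqrt2$.
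\item[(iii)] \citet[Remark 2]{Che} asked for a uniform theorem under an entropy condition. \citet{LOM} gave one for kernels bounded below, with the entropy taken at a radius that is $o(nhe^{-aN})$ for all $a>0$. Condition \eqref{ent} uses only the radius $\eta h/L$.
\end{itemize}
\end{remark}

\section{Proofs}
The letters $c,C$ denote positive constants that do not depend on $n$, and inequalities are meant for large $n$. It suffices to prove each asymptotic claim along a further subsequence of an arbitrary subsequence, so we extract subsequences freely.

\subsection{Proof of Theorem \ref{th1}}\label{sec1}
We need three lemmas. They concern the function $G$, sums of independent variables, and the contribution of one observation.

\begin{lemma}\label{lemG}
Let $\theta\ge1$. Then $G$ is finite, continuous, nondecreasing and subadditive, $G(z)\ge cz^{1/\theta}$, and \eqref{Gas} holds with $B>0$. Moreover,
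\begin{equation}\label{uc}
\lim_{\eta\downarrow0}\ \sup_{z>0}\,G((1+\eta)z)/G(z)=1 .
\end{equation}
\end{lemma}
\pf Call a family $(u_j,y_j)$ a configuration, and call the two sums in \eqref{G} its cost and its gain. Monotonicity is clear. Repeating one pair shows that $G$ is finite, and joining configurations shows that it is subadditive.

Write $K(u)=K_0(u)(1-u)^p$, where $K_0$ is positive and continuous on $[0,1]$ and $K_0(1)=1$. For $t>0$ and admissible $y$, the weighted inequality of arithmetic and geometric means gives
\[
t+y^q\ge A(t^py)^{1/\theta},\qquad \inf\{t+y^q:t^py>1\}=A .
\]
Both statements are immediate if $p=0$ or $q=\infty$. Now $g(u)\ge1-u$, and $z^{1/\theta}$ is subadditive. Hence a configuration with gain at least $z$ costs at least
\begin{equation}\label{cost}
A\big(z/\max_jK_0(u_j)\big)^{1/\theta}.
\end{equation}
So $G(z)\ge cz^{1/\theta}$. If $t^py>1$ and $z\to0$, the single pair
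\begin{equation}\label{pair}
\big(1-tz^{1/\theta},\ yz^{1/(q\theta)}\big)
\end{equation}
eventually has gain at least $z$, and its cost is equivalent to $(t+y^q)z^{1/\theta}$. Thus $\limsup_{z\to0}G(z)z^{-1/\theta}\le A$. Nearly optimal configurations then have $\max_j(1-u_j)\to0$, and \eqref{cost} gives the first half of \eqref{Gas}. Continuity follows from $0\le G(z+z')-G(z)\le G(z')$.

If $q\ge1$, minimizing in $y$ shows that $B=\inf_{u,y}(g(u)+y^q)/(K(u)y)$. Hence $G(z)\ge Bz$, and repeating a nearly optimal pair gives $G(z)/z\to B$. For $q>1$ we have $B>0$, because $g(u)^{1/q'}/K(u)\ge(1-u)^{1-\theta}/\max K_0$. If $q<1$, then $\sum y_j^q\ge(\sum y_j)^q\ge(z/\max K)^q$. The single pair $(u,z/K(u))$, with $K(u)$ close to $\max K$, gives the matching upper bound.

Finally, $t\mapsto\log G(e^t)$ is continuous and asymptotically affine at $\pm\infty$. It is therefore uniformly continuous, which is \eqref{uc}. \done

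For the second lemma, let $V_n$ be real random variables, and let $S^{(j)}$ be a sum of $j$ independent copies of $V_n$. Let $J$ be an independent binomial variable with parameters $n$ and $N/n$, where $N\to\infty$ and $N/n\to0$. Put $S_n=S^{(J)}$. Equivalently, $S_n=\sum_{i\le n}V_{n,i}$, where the $V_{n,i}$ are independent, and each is a copy of $V_n$ with probability $N/n$ and is $0$ otherwise. Assume:
\begin{enumerate}
\item[(H.1)] $V_n\to V$ in law, $P(V>0)>0$, and $\limsup_n\E|V_n|^k<\infty$ for all $k$.
\item[(H.2)] The functions $G_n$ are nondecreasing and subadditive on $[0,\infty)$, with $G_n(0)=0$ and $G_n(z)\ge cz^\beta$ for some $\beta>0$. For all $\delta\in(0,1)$, $\limsup_n\E\exp\{(1-\delta)G_n(V_n^+)\}<\infty$.
\end{enumerate}
We use a scale $z_n$, a speed $v_n$ and a function $\Lambda$ in one of two settings.
\begin{enumerate}
\item[(A)] $z_0:=-\E V>0$, $z_n=v_n=N$, and $\Lambda(t)=\E e^{tV}-1$.
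\item[(B)] $z_n=N\lambda_n$ with $\lambda_n>0$ and $\E V_n/\lambda_n\to-z_0<0$. Also $v_n\to\infty$, $v_n=o(N)$, $v_n/(N\lambda_n^2)\to\rho\in[0,1]$, and $\Lambda(t)=-z_0t+\rho t^2\E V^2/2$.
\end{enumerate}
Put $I(z)=\sup_{t\ge0}\{-tz-\Lambda(t)\}$. This function is nonnegative, convex and lower semicontinuous, and it vanishes on $[z_0,\infty)$. It is finite on $\mathbb R$, except in (B) with $\rho=0$, where it is infinite on $(-\infty,z_0)$. In (A) we have $I(0)\le1-P(V>0)<1$, and $I(0)>0$ as soon as $\Lambda(t)<\infty$ for some $t>0$.

\begin{lemma}\label{lemS}
Let $\ell_n=v_n^{-1}\log P(S_n>0)$. The following hold in both settings.
\begin{enumerate}
\item[\rm(i)] Let $D:[0,\infty)\to[0,\infty]$ be lower semicontinuous, with $D(z)\le\liminf G_n(zz_n)/v_n$. Then $\limsup\ell_n\le-\inf_{z\ge0}\{I(z)+D(z)\}$.
\item[\rm(ii)] $\liminf\ell_n\ge-I(0)$.
\item[\rm(iii)] If $0\le z<z'$ and $k_n=o(v_n)$, then
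\[
\liminf\ell_n\ge-I(z)+\liminf v_n^{-1}\log P(S^{(k_n)}>z'z_n).
\]
\end{enumerate}
\end{lemma}
\pf Put $R=N/v_n$ and $\tau=v_n/z_n$. In (A), let $M$ be a large constant that is not an atom of $|V|$, and let $\Lambda_M(t)=\E[e^{tV};|V|\le M]-1$. In (B), let $M=R^{1/4}$ and $\Lambda_M=\Lambda$. Then
\begin{equation}\label{cum}
R\big(\E[e^{t\tau V_n};|V_n|\le M]-1\big)\to\Lambda_M(t),\qquad t\in\mathbb R .
\end{equation}
In (A) this is weak convergence. In (B) we have $R\tau=1/\lambda_n=O(R^{1/2})$, $R\tau^2\to\rho$ and $\tau M\to0$. The bound on eighth moments gives
\[
RP(|V_n|>M)\to0,\qquad R\tau\,\E[|V_n|;|V_n|>M]\to0,
\]
and \eqref{cum} follows by expanding the exponential to second order.

(i) Fix $\delta\in(0,1)$ and $t\ge0$. Let $f_n(v)=t\tau v$ for $v\le M$ and $f_n(v)=(1-\delta)G_n(v)$ for $v>M$. By (H.2) with $\delta/2$,
\[
R\,\E[e^{f_n(V_n)};V_n>M]\le CR\exp(-c\delta M^\beta/2).
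\]
This tends to $0$ in (B), and is at most $\delta/2$ in (A) if $M$ is large. Also
\[
\limsup R\big(\E[e^{t\tau V_n};V_n\le M]-1\big)\le\Lambda(t),
\]
by weak convergence in (A), and by \eqref{cum} and $RP(V_n<-M)\to0$ in (B). Since $f_n(0)=0$,
\[
\E\exp\Big(\sum_if_n(V_{n,i})\Big)\le\exp\big\{N(\E e^{f_n(V_n)}-1)\big\}\le e^{v_n(\Lambda(t)+\delta)} .
\]
Write $S_n=S'+S''$, where $S''$ collects the terms larger than $M$. Subadditivity gives $\sum_if_n(V_{n,i})\ge t\tau S'+(1-\delta)G_n(S'')$. Markov's inequality, optimized in $t$, yields
\[
\limsup v_n^{-1}\log P(S''\ge zz_n,\ S'\ge-z'z_n)\le\delta-I(z')-(1-\delta)D(z).
\]
Taking $t=0$ gives the bound $\delta-(1-\delta)D(z_0)$ for the event $\{S''\ge z_0z_n\}$. Let $\eta=z_0/k$ with $k$ an integer. That event and the events
\[
\{S''\ge j\eta z_n,\ S'\ge-(j+1)\eta z_n\},\qquad0\le j<k,
\]
cover $\{S_n>0\}$. Hence
\[
\limsup\ell_n\le\delta-(1-\delta)\inf_{0\le z\le z_0}\{I(z+\eta)+D(z)\}.
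\]
Let $\eta\to0$, using compactness and lower semicontinuity, and then let $\delta\to0$.

(ii) We show that, for all real $z<z'$,
\begin{equation}\label{low}
\liminf v_n^{-1}\log P(S_n>-z'z_n)\ge-I(z).
\end{equation}
Let $\Omega_n=\{\max_i|V_{n,i}|\le M\}$. By \eqref{cum} and $N/n\to0$,
\[
v_n^{-1}\log\E[e^{t\tau S_n};\Omega_n]\to\Lambda_M(t).
\]
The limit is finite and differentiable on $\mathbb R$. So the G\"artner-Ellis theorem \citep[Theorem 2.3.6]{DZ} applies to $S_n/z_n$ given $\Omega_n$. Let $\Lambda_M^*$ be the Legendre transform of $\Lambda_M$. After multiplying by $P(\Omega_n)$, we see that the left side of \eqref{low} is at least
\[
-\inf_{y\ge-z}\Lambda_M^*(y)\ \ge\ -\sup_{t\ge0}\{-tz-\Lambda_M(t)\}.
\]
For the last inequality take $y=\max(-z,\Lambda_M'(0))$. This proves \eqref{low} in (B). In (A), let $M\to\infty$. The continuous functions $t\mapsto-tz-\Lambda_M(t)$ decrease to $-tz-\Lambda(t)$. Their superlevel sets in $[0,\infty)$ are compact once $P(0<V\le M)>0$. So their suprema decrease to $I(z)$, and \eqref{low} follows.

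Now take $z'=0$ and $z\uparrow0$ in \eqref{low}. Either $I$ is continuous on $\mathbb R$, or $I(0)=\infty$ and there is nothing to prove.

(iii) Assume $I(z)<\infty$, and fix $a>I(z)+3$. For $i+1\le(a+1)N$ we have $P(J=i+1)\ge P(J=i)/(2a+2)$. Therefore
\begin{align*}
P(S_n>0)&\ge P(S^{(k_n)}>z'z_n)\sum_{j\le aN}P(J=j+k_n)P(S^{(j)}>-z'z_n)\\
&\ge P(S^{(k_n)}>z'z_n)\,(2a+2)^{-k_n}\big\{P(S_n>-z'z_n)-P(J>aN)\big\}.
\end{align*}
Since $P(J>aN)\le e^{-(a-2)N}$ and $v_n\le N$, the claim follows from \eqref{low}. \done

We now define the summands. We allow small perturbations of the point, the level and the kernel, since these are needed for Theorems \ref{th2} and \ref{th4}. Let $x_n\to x$, with (C.2) holding uniformly over the points $x_n$, and suppose that $N=nF_{x_n}(h)\to\infty$. Let $c_n\to r(x)+\lambda$, where $\lambda\ge0$. Let $0\le\underline K_n\le\overline K_n$ vanish on $(1,\infty)$ and satisfy
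\begin{equation}\label{ker}
\begin{gathered}
\overline K_n/K\to1\ \text{ uniformly on }[0,1),\\
L^p\underline K_n(1-t/L)\to t^p\ \text{ locally uniformly in }t>0 .
\end{gathered}
\end{equation}
Put $U=d(X,x_n)/h$. Conditionally on $U\le1$, define
\begin{equation}\label{V}
V_n=L^p\big\{\overline K_n(U)(Y-c_n)^+-\underline K_n(U)(Y-c_n)^-\big\}.
\end{equation}
If $\theta\ge1$, let $G_n(z)=L\,G(z/(sL^\theta))$. If $\theta<1$, let $G_n(z)=\kappa z$, where $\kappa>0$ is arbitrary.

\begin{lemma}\label{lemV}
Conditions {\rm(H.1)} and {\rm(H.2)} hold, with $V=T^p(\varepsilon_x-\lambda)$. Suppose moreover that $\theta\ge1$, that $a_n\to\infty$, and that $a_n/L^\theta$ converges in $[0,\infty]$. Then for each $\delta>0$ there are integers $k_n=o(G_n(a_n))$ such that
\begin{equation}\label{plant}
\log P(S^{(k_n)}>a_n)\ge-(1+\delta)G_n(a_n).
\end{equation}
\end{lemma}
\pf We work given $U\le1$ and write $F=F_{x_n}$. Regular variation gives $L(th)/L(h)\to t^{-\gamma}$ locally uniformly in $t>0$. Integrating (C.2), we get, for each $u_0\in(0,1)$,
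\begin{equation}\label{sb}
\log\frac{F(u'h)}{F(uh)}=(1+o(1))L\big(g(u)-g(u')\big)\quad\text{uniformly in }u_0\le u<u'\le1 .
\end{equation}

{\it Condition} (H.1). By \eqref{sb}, $T_n=L(1-U)$ converges in law to $T$. Also $P(T_n\ge t)\le e^{-t/3}$ for all $t\ge0$. Indeed, \eqref{sb} gives the bound $e^{-2t/3}$ for $t\le L/2$, and $T_n\le L$. By (C.3), the law of $Y-c_n$ given $X$ converges to that of $\varepsilon_x-\lambda$, uniformly over the ball. So $(T_n,Y-c_n)$ converges in law to the independent pair $(T,\varepsilon_x-\lambda)$, and $V_n\to V$ by \eqref{ker}. The moments are bounded because $|V_n|\le CT_n^p|Y-c_n|$. Finally, $P(V>0)>0$ by (C.4).

{\it Condition} (H.2) {\it for} $\theta<1$. Let $Z_n=((Y-c_n)^+)^q$ if $q<\infty$, and $Z_n=0$ otherwise. Then $V_n\le C(1+T_n+Z_n)^\theta$, and $\E e^{c(T_n+Z_n)}\le C$ for some $c>0$. Hence $\E e^{\kappa V_n^+}$ is bounded for every $\kappa$.

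{\it Condition} (H.2) {\it for} $\theta\ge1$. By Lemma \ref{lemG}, only the exponential moment needs proof. Given $\eta>0$, choose $u_0\in(0,1)$ with $\max K\le(1+\eta)K(u_0)$. Put
\[
u=\max(U,u_0),\qquad y=\frac{(Y-c_n)^+}{(1+\eta)sL^{1/q}} .
\]
If $q=\infty$, then $y<1$. In all cases $V_n^+\le(1+\eta)^3sL^\theta K(u)y$. If $\eta$ is small, \eqref{uc} and \eqref{G} give
\[
(1-\delta)G_n(V_n^+)\le(1-\delta^2)\big(Lg(u)+Ly^q\big).
\]
By (C.4), $\E(e^{Ly^q}\mid X)\le C$. By \eqref{sb}, $Lg(u)\le(1+o(1))\log\{F(h)/F(Uh)\}$. This logarithm is a standard exponential variable, since $F$ is continuous on $[0,h]$ and $F(0)=0$. This proves (H.2).

{\it The bound} \eqref{plant}. Let $\eta>0$ and $\bar a_n=(1+\eta)a_n/(sL^\theta)$. The proof of Lemma \ref{lemG} gives configurations with gain at least $\bar a_n$ and cost at most $(1+\eta)G(\bar a_n)$, of the following forms.
\begin{itemize}
\item If $\bar a_n\to0$, take the pair \eqref{pair} with $z=\bar a_n$ and $(t,y)$ fixed.
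\item If $\bar a_n$ has a finite positive limit, take a fixed configuration, using the continuity of $G$.
\item If $\bar a_n\to\infty$, repeat a fixed pair when $q\ge1$. When $q<1$, take the pair $(u,\bar a_n/K(u))$ with $u$ fixed.
\end{itemize}
Uniformly over the pairs $(u,y)$ used, $u$ stays away from $0$ and $L(1-u)\to\infty$. Also $Ly^q\to\infty$ if $q<\infty$, and $y$ stays away from $1$ if $q=\infty$. In particular $Lg(u)\to\infty$, so the number $k_n$ of pairs is $o(G_n(a_n))$.

By \eqref{sb}, (C.3) and (C.4), the event
\[
\{u-1/L<U\le u,\ \ Y-c_n>sL^{1/q}y\}
\]
has probability at least $\exp\{-(1+o(1))L(g(u)+y^q)\}$. On this event $\overline K_n(U)/K(u)\to1$ uniformly, so $V_n>sL^\theta K(u)y/(1+\eta)$. Impose one such event on each of $k_n$ independent copies. Their sum then exceeds $a_n$, and so
\[
\log P(S^{(k_n)}>a_n)\ge-(1+o(1))(1+\eta)G_n((1+\eta)a_n).
\]
For small $\eta$, \eqref{uc} gives \eqref{plant}. \done

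\noindent{\it End of the proof.} Let $\lambda>0$. We show that, for the array \eqref{V}, $-\log P(S_n>0)$ is equivalent to the exponent stated in Theorem \ref{th1}. Here $\E V=-m\lambda$, and in setting (A) the function $I$ is \eqref{I}.

(a) Use (A) with $D(z)=\kappa z$. Since $I$ is finite and convex on $\mathbb R$, we have $\inf_{z\ge0}\{I(z)+\kappa z\}=I(0)$ for large $\kappa$. Lemma \ref{lemS}(i) and (ii) give $\ell_n\to-I(0)$. By (H.2) and Fatou's lemma, $\Lambda$ is finite on $[0,\infty)$, so $I(0)>0$.

For (b) and (c) we use the following observation, which holds in both settings when $\theta\ge1$ and $z_n\to\infty$. Take a subsequence along which $z_n/L^\theta$ converges in $[0,\infty]$. By Lemma \ref{lemG}, $G_n(zz_n)/G_n(z_n)$ converges to a continuous function of $z\ge0$ that is positive for $z>0$. By monotonicity the convergence is locally uniform. If $G_n(z_n)\asymp v_n$, then along a further subsequence $G_n(zz_n)/v_n$ converges in the same way to such a function $D$. Apply Lemma \ref{lemS}(i) for the upper bound. For the lower bound, apply Lemma \ref{lemS}(iii) and \eqref{plant} with $a_n=z'z_n$, and let $\delta\downarrow0$ and $z'\downarrow z$. We obtain
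\begin{equation}\label{lim}
\ell_n\to-\min_{0\le z\le z_0}\{I(z)+D(z)\}.
\end{equation}

(b) Here $q\ge1$, so $cz\le G_n(z)\le Cz$ by Lemma \ref{lemG}. Use (A). The equivalent follows from \eqref{lim} and the uniform convergence of $G_n(zN)/N$ on $[0,m\lambda]$. By (H.2), $\Lambda(t)<\infty$ for some $t>0$. So $I(0)>0$, and the minimum in \eqref{lim} lies in $(0,I(0)]$.

(c) By Lemma \ref{lemG}, with $q_1=\min(q,1)$,
\[
cN^{1/\theta}\le G_n(\lambda N)\le C\big(N^{1/\theta}+L^{1-\theta q_1}N^{q_1}\big)=o(N).
\]
Use (B) with $\lambda_n=\lambda$, $v_n=G_n(\lambda N)$, $z_0=m$ and $\rho=0$. Then \eqref{lim} gives $-\log P(S_n>0)\sim v_nD(m)\sim G_n(m\lambda N)$. The three special forms follow from \eqref{Gas}.

Finally, take $x_n=x$, $c_n=r(x)+\lambda$ and $\underline K_n=\overline K_n=K$. The denominator of $\widehat r_n(x)$ vanishes with probability at most $e^{-N}$, so
\[
0\le P_n-P(S_n>0)\le e^{-N}.
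\]
In all three cases the exponent is at most $(1-c)N$, and the difference is negligible. \done

\subsection{Proof of Theorem \ref{th2}}
In \eqref{V} take $x_n=x$, $\underline K_n=\overline K_n=K$, $c_n=\bar r_n+\lambda_n$ and $\lambda=0$. By (C.3), $c_n\to r(x)$. We have
\[
\E V_n=-\lambda_n\E(L^pK(U)\mid U\le1)\sim-m\lambda_n,\qquad\E V^2=\sigma_p^2 .
\]
Put $z_n=N\lambda_n$, $v_n=\min\{N\lambda_n^2,G_n(z_n)\}$ and $\rho_n=v_n/(N\lambda_n^2)$. Along a subsequence, $\rho_n\to\rho$ and $G_n(z_n)/v_n$ converges in $[1,\infty]$. We are in setting (B) with $z_0=m$. If $\rho>0$, then $I(z)=((m-z)^+)^2/(2\rho\sigma_p^2)$.

Suppose that $G_n(z_n)/v_n\to\infty$. This always happens when $\theta\le1$, since then $G_n(z_n)\ge cN\lambda_n$. In this case $\rho=1$, and by subadditivity we may take $D(0)=0$ and $D=\infty$ on $(0,\infty)$. Lemma \ref{lemS}(i) and (ii) give $\ell_n\to-m^2/(2\sigma_p^2)$, which is \eqref{lim} for this $D$. If instead $G_n(z_n)\asymp v_n$, then \eqref{lim} was proved above.

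For $\theta>1$, the stated exponent divided by $v_n$ equals
\[
\min_{0\le z\le m}\Big\{\frac{(m-z)^2}{2\rho_n\sigma_p^2}+\frac{G_n(zz_n)}{v_n}\Big\}.
\]
This converges to the positive minimum in \eqref{lim}. Indeed, the functions converge uniformly if $\rho>0$ and $D$ is finite. The minimizers tend to $m$ if $\rho=0$, and to $0$ if $D$ is infinite. The probability of a zero denominator is negligible because $v_n=o(N)$. \done

\subsection{Proof of Theorem \ref{th3}}
(a) Conditionally on $\Delta>0$, let $V_n=w_n(Y-r(x)-\lambda)$. As before, $0\le P_n-P(S_n>0)\le e^{-N}$. Along a subsequence, $w_n\to w$ in law with $\E w=1$. By (C.3) and (C.5), (H.1) holds with $V=w(\varepsilon_x-\lambda)$, where the two factors are independent.

We check (H.2) with $G_n=H_n$. This function is nondecreasing and subadditive, and $H_n(0)=0$. Put $\chi_n(t)=-\log P(w_n\ge t)$. By (C.5), $1+\chi_n(t)\ge ct^\alpha$. So for some $\beta\in(0,1]$ each pair $(t,y)$ costs at least $c(ty)^\beta$, and $H_n(z)\ge cz^\beta$. Moreover,
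\[
H_n(V_n^+)\le1+\chi_n(w_n)+\big((Y-r(x)-\lambda)^+/s\big)^q,\qquad P(\chi_n(w_n)>a)\le e^{-a}.
\]
Conditioning on $X$ and using (C.4) gives the exponential moment in (H.2). Multiplying all the $y_j$ by $a$ shows also that
\begin{equation}\label{scal}
H_n(az)\le a^qH_n(z),\qquad a\ge1 .
\end{equation}

Suppose first that $v_n:=H_n(\lambda N)=o(N)$. Use (B) with $z_n=\lambda N$, $z_0=1$ and $\rho=0$. By \eqref{scal}, Lemma \ref{lemS}(i) applies with $D(z)=\min(z^q,1)$ and gives $\limsup\ell_n\le-1$.

For the lower bound, fix $\delta>0$. Take a configuration with gain at least $(1+2\delta)z_n$ and cost at most $(1+2\delta)^qv_n+1$. It has $O(v_n)$ pairs, since each pair costs at least $1$. Delete the pairs that cost less than $(N/v_n)^{\beta/2}$. Their total gain is $O(v_n(N/v_n)^{1/2})=o(N)$. There remain $k_n=o(v_n)$ pairs, with gain greater than $(1+\delta)z_n$. By (C.4), there is $c_\delta>0$ such that, for all $t,y>0$,
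\[
P(V_n\ge ty)\ge c_\delta\exp\{-\chi_n(t)-(1+\delta)(y/s)^q\}.
\]
Lemma \ref{lemS}(iii), with $z=1$ and $z'=1+\delta$, now gives $\liminf\ell_n\ge-(1+\delta)(1+2\delta)^q$. Hence $-\log P_n\sim v_n$.

Suppose next that $H_n(\lambda N)\ge cN$. Subadditivity gives $H_n(z)\ge c'\min(z,\lambda N)$ for some $c'>0$. By (H.2) and Fatou's lemma, $\E e^{c'V^+/2}<\infty$. So $0<I(0)<1$ in setting (A). Lemma \ref{lemS}(i), with $D(z)=c'\min(z,\lambda)$, and Lemma \ref{lemS}(ii) give $-\log P_n\asymp N$. Every subsequence has a further subsequence in one of these two cases, which proves (a).

(b) In the first two cases $\E(\Delta\mid\Delta>0)\ge c$, so $w_n\le C$. In the third, the function $\chi(t)=\log\{F_x(h)/F_x((1-t)h)\}$ is convex and continuous on $[0,1)$, and goes from $0$ to $\infty$. Choose $t_0$ with $\chi(t_0)=1$, and put $U=d(X,x)/h$. Given $U\le1$, we have
\[
P(1-U\ge at_0)\le e^{-a}\quad(a\ge1),\qquad\E(1-U)^p\ge t_0^p/e .
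\]
Hence $w_n\le C((1-U)/t_0)^p$, and (C.5) holds with $\alpha=1/(p+1)$.

A Gaussian measure $\mu$ is log-concave \citep{Bor}, that is, $\mu(aS_1+(1-a)S_2)\ge\mu(S_1)^a\mu(S_2)^{1-a}$ for $0<a<1$. Applied to two balls centered at $x$, this shows that $\log F_x$ is concave. \done

\subsection{Proof of Theorem \ref{th4}}
By \eqref{ent}, there are $\eta_n\to0$ such that $\log\mathcal N(\xi)=o(v_*)$, where $\epsilon=\eta_n/L$ and $\xi=\epsilon h$. For $x\in\mathcal C$, let $\mathcal B(x)$ be the ball of $\mathcal C$ with center $x$ and radius $\xi$. Put
\[
\pi_n(x)=P(\widehat r_n(x)-r(x)>\lambda),\qquad\overline\pi_n(x)=P\Big(\sup_{\mathcal B(x)}(\widehat r_n-r)>\lambda\Big).
\]
We claim that, uniformly on $\mathcal C$,
\begin{equation}\label{claim}
\log\overline\pi_n(x)\sim\log\pi_n(x),\qquad\log\pi_n(x)\le-cv_* .
\end{equation}
By compactness it suffices to prove this along sequences $x_n\to x$ in $\mathcal C$. By Section \ref{sec1}, $-\log\pi_n(x_n)$ is equivalent to the exponent of Theorem \ref{th1}, computed with the error law at $x$ and with $N=nF_{x_n}(h)\ge N_*$. With Lemma \ref{lemG}, this gives the second part of \eqref{claim}.

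For the first part, let $h'=h+\xi$ and $c_n=\lambda+\inf_{\mathcal B(x_n)}r$. Let $\overline K_n(u)$ and $\underline K_n(u)$ be the supremum and the infimum of $K$ on
\[
[(1+\epsilon)u-\epsilon,\ (1+\epsilon)u+\epsilon]\cap[0,\infty).
\]
Both vanish for $u>1$. For $u<1$, this interval lies within $2\epsilon$ of $u$, and its left endpoint $u_-$ satisfies $1-u\le1-u_-\le(1+\epsilon)(1-u)$. Since $K_0$ is positive and uniformly continuous and $L\epsilon\to0$, \eqref{ker} holds. Also $L(h')\sim L$, and $F_{x_n}(h\pm\xi)\sim F_{x_n}(h)$ by (C.2).

Let $S_n$ be the sum built from \eqref{V} with bandwidth $h'$. By Section \ref{sec1} and \eqref{uc}, $\log P(S_n>0)\sim\log\pi_n(x_n)$. Suppose that $\widehat r_n(x')-r(x')>\lambda$ for some $x'\in\mathcal B(x_n)$. If the denominator at $x'$ is positive, then
\[
\sum_iK(d(X_i,x')/h)(Y_i-c_n)>0,
\]
and the triangle inequality gives $S_n>0$. Otherwise $d(X_i,x_n)\ge h-\xi$ for all $i$. Thus
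\[
\pi_n(x_n)\le\overline\pi_n(x_n)\le P(S_n>0)+e^{-(1+o(1))N}.
\]
The last term is negligible because $-\log\pi_n(x_n)\le(1-c)N$. This proves \eqref{claim}.

The first assertion of the theorem now follows from
\[
\sup_{\mathcal C}\pi_n\le P\Big(\sup_{\mathcal C}(\widehat r_n-r)>\lambda\Big)\le\mathcal N(\xi)\sup_{\mathcal C}\overline\pi_n .
\]
Since (C.4) holds at every point of $\mathcal C$, the function $s(\cdot)$ is continuous on $\mathcal C$. By \eqref{uc}, we may therefore replace $s(x)$ by $s(x_n)$ in the equivalent of $\log\pi_n(x_n)$. So Theorem \ref{th1}(c) holds uniformly on $\mathcal C$. The second assertion follows because $G$ is continuous and nondecreasing. \done

\subsection{Proof of Corollary \ref{cor}}\label{seccor}
We first justify Remark \ref{rem1}. Let $|x|$ be the Cameron-Martin norm. We use the standard facts \citep[Section 3]{LS}
\begin{equation}\label{CM}
e^{-|x|^2/2}F_0(h)\le F_x(h)\le F_0(h),\qquad\lim_{h\to0}F_x(h)/F_0(h)=e^{-|x|^2/2}.
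\end{equation}
The function $\psi_x=-\log F_x$ is finite and convex on $(0,\infty)$, hence locally absolutely continuous. For $0<t<1$,
\[
\frac{\psi_x(h)-\psi_x((1+t)h)}t\le-h\psi_x'(h)\le\frac{\psi_x((1-t)h)-\psi_x(h)}t .
\]
By \eqref{CM}, $0\le\psi_x-\psi\le|x|^2/2$. Divide by $\psi(h)$, let $h\to0$, and then let $t\to0$. This gives (C.2) with $L=\gamma\psi$, uniformly for bounded $|x|$.

For Brownian motion $\psi(h)\sim\pi^2/(8h^2)$ \citep{LS}, so $\gamma=2$ and we may take $L=\pi^2/(4h^2)$. Normalize the kernel as $K(u)=(1-u^2)/2$. Then $p=m=1$, $q=2$, $\theta=3/2$, $s=\sigma\sqrt2$ and $g(u)=(u^{-2}-1)/2$. Hence
\[
A=\tfrac32\,2^{1/3},\qquad B=\inf_{0<u<1}\frac{2\sqrt2}{u\sqrt{1-u^2}}=4\sqrt2 .
\]
The pointwise statement follows from Theorem \ref{th1}(c), applied to $Y$ and to $-Y$.

The Cameron-Martin unit ball is compact in the supremum norm, with $\log\mathcal N(\xi)=O(1/\xi)$ \citep{BS}. By \eqref{CM}, $N_*\sim e^{-1/2}nF_0(h)$. If $nF_0(h)h^4\to\infty$, then $v_*\asymp nF_0(h)h$, and so $\log\mathcal N(\eta h/L)=O(h^{-3})=o(v_*)$. Theorem \ref{th4} and \eqref{Gas} give the uniform statement. \done

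\end{document}
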